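# Converging to Stability by Charging for Rejection: The Case of Off-the-Shelf Learners in Two-Sided Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated two-sided matching when neither side knows its preferences and the proposers use general-purpose learning algorithms. We show that a platform can bring such a market to stability, without knowing any preferences, by charging for rejected proposals. One schedule, with fees at most $\log_2 t$ and a discount that rotates among the proposers, makes all mean-based play converge to a single stable matching in every market. This covers exponential weights with bandit feedback. Among seasonal schedules, we characterize exactly those that have this property. Weighting acceptance frequencies optimistically is no substitute for fees. For every such weighting and every choice of learners that follow it, there is a market in which, with probability near one, almost all proposers are unmatched in almost all rounds.

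## 1 Introduction

Gale and Shapley [9] showed how to reach a stable matching when agents know their preferences. Das and Kamenica [5] asked whether agents who learn their preferences from experience will reach one. When proposals are simultaneous, a proposer (*player*) must weigh the value of a partner (*arm*) against the chance of being accepted. Pokharel and Das [17] make this trade-off the center of their approach to markets where both sides learn. Their players multiply a reward estimate by an optimistically weighted chance of beating the arm's last holder.

Existing guarantees for general markets prescribe the players' algorithm. Examples are conflict avoidance [12], explore-then-commit schemes [11, 16, 21], protocols with shared flags or interviews [3, 15], and trial-and-error rules [7, 18]. Much less is known when each player runs a standard bandit algorithm on its own payoffs. The closest work is by Etesami and Srikant [7]. They prove that exponential weights converges globally in hierarchical markets (see also [13]), and locally in general ones.

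A platform cannot choose its users' algorithms, but it can set prices. Application costs have been studied as a remedy for congestion in equilibrium [2, 10]. Zhang et al. [20] steer no-regret learners with subsidies, using a mediator that knows the game. Our platform knows no preferences, pays nothing and recommends nothing.

**Contributions:** First, we show that rejection fees make the whole class of mean-based learners [4] converge in every market. Large fees end all cycling, and occasional discounts force the limit to be stable (Theorem 1). For seasonal schedules, both ingredients are necessary (Theorem 2). To our knowledge this is the first global guarantee in general markets for learners that were not designed for matching.

Second, we show what can happen without fees (Theorem 3). One arm that is slow to learn can start a permanent cycle that leaves nearly everyone unmatched, whatever optimism function the players apply to their acceptance frequencies.

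## 2 Setting

There are $N$ players and $K\ge N$ arms. Player $i$ has distinct means $\mu_i^a\in(0,1]$, and $\Delta$ is the least gap between two means of the same player. Each arm $a$ has distinct means for the players, which define its ranking $\succ_a$. Everyone prefers any partner to none. A matching is *stable* if no player and arm prefer each other to their assignments. A player's *pessimal arm* is its worst partner in any stable matching.

In rounds $t=0,1,\dots$ each player proposes to one arm, and each arm with proposals accepts one. Agents randomize independently given the past. Matched agents receive Gaussian rewards with unit variance. A player observes only its own acceptance and payoff. No agent knows its means, which is the Arm Preferences Unknown (APU) model of [17]. An arm *errs* if it accepts someone other than its favorite proposer.

A rejected player $i$ pays a fee $c_i(t)\ge0$. Play *converges to stability* if one stable matching is the outcome in a set of rounds of density one.

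**Exponential weights (EXP).** Player $i$ keeps a total $\hat S_i^a(t)$ for each arm. After proposing to $a$, it adds its payoff divided by the probability of that proposal. With probability $\gamma_t=(t+1)^{-1/3}$ it proposes uniformly at random. Otherwise it chooses $a$ with probability proportional to $\exp(\hat S_i^a(t)/\sqrt{t+1})$.

## 3 APU Model and Rejection Fees

Let $z_i^a(t)=1$ if some player whom $a$ prefers to $i$ proposes to $a$ in round $t$, and let $z_i^a(t)=0$ otherwise. The *score* of $a$ is what $i$ would have earned by always proposing there, with the other proposals fixed and no errors by $a$:

$$S_i^a(t)=\sum_{s<t}\Big[\mu_i^a\big(1-z_i^a(s)\big)-c_i(s)z_i^a(s)\Big].$$

A set $E$ of rounds is *negligible* if $\sum_{s\in E,\,s<t}(1+\max_i c_i(s))=o(t)$. For bounded fees this means density zero.

**Definition 1 (Mean-Based Play).** An infinite play is *mean-based* if:

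1. The rounds in which an arm errs are negligible.
2. For every $\varepsilon>0$, the rounds $t$ in which some player proposes to an arm whose score is more than $\varepsilon t$ below its best score are negligible.

This is a pathwise, anytime form of the notion of Braverman et al. [4]. Players may use different algorithms, and they may break near-ties adversarially or in concert.

**Proposition 1.** *Let fees be $O(\log t)$. Let each player run EXP, or its variant that maximizes $\hat S_i^a$ when not exploring. Then play is almost surely mean-based on the event that the arms err $O(t^{3/5})$ times in the first $t$ rounds. Arms that use the UCB-interval rule of [17] almost surely err only $O(\log t)$ times.*

### 3.1 Using Large Fees and Discounts

**Definition 2 (Favored Player).** Player $i$ is *favored over $j$ at time $T$* if there is $T'<T$ such that

$$\sum_{s<T'}(1+c_i(s))\le\frac{\Delta T}{16},\qquad 1+c_i(s)\le\frac{\Delta}{16}\,c_j(s)\quad\text{for }T'\le s<T.$$

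**Theorem 1 (Convergence under Fees).** *Suppose all fees are eventually at least $c\ge20N^2$. For every market and every mean-based play, there is a matching $m$ of all the players such that:*

1. *The rounds whose outcome differs from $m$ have upper density at most $6N^3/c$.*
2. *If each player is favored over each other player at arbitrarily late times, then $m$ is stable.*

Fees act as a ratchet. Once a highly ranked player has used an arm substantially, lower ranked players avoid it until it has stood empty for a long time. But fees also make rejections rare, so no arm in use stays empty for long. Each arm therefore settles on one holder.

A blocking player could still be deterred by rare visits from someone ranked above it. Those visits hit the holder too. During the blocking player's discount, any rate of visits that deters it would drive the holder away.

Bounded fees of polynomial size already give approximate convergence. For $\varepsilon\in(0,1)$, put $c=20N^3/\varepsilon$ and $C=32c/\Delta$. Divide time into seasons whose endpoints grow by the factor $\lceil16(1+C)/\Delta\rceil$. In each season one player, taken in rotation, pays $c$ and the others pay $C$. Then one stable matching is played in all but an $\varepsilon$ fraction of rounds in the long run.

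### 3.2 Which Schedules Work

Call a schedule *seasonal* if it has the following properties:

- Each $c_i(t)$ equals a constant $c_i^k$ on each season $[T_k,T_{k+1})$.
- Fees are $O(\sqrt t)$.
- Each season outweighs the past: $\sum_{s<T_k}(1+\max_i c_i(s))=o(T_{k+1})$.

**Theorem 2 (Characterization).** *Fix $K\ge N\ge3$. Under a seasonal schedule, every mean-based play in every market converges to stability if and only if*

$$\text{(i)}\ \ \lim_{k}c_i^k=\infty\ \text{ for all } i,\qquad\text{(ii)}\ \ \liminf_{k}c_i^k/c_j^k=0\ \text{ for all } i\ne j.$$

In particular, the following schedule works in every market.

> **Rotating discount.** In rounds $2^{k^2}\le t<2^{(k+1)^2}$, a rejection costs $k$ for the player $i\equiv k\pmod N$, and $k^2$ for everyone else.

These fees are at most $\log_2t$. By Proposition 1, EXP players facing the learning arms of [17] converge to stability almost surely. Condition (ii) also holds almost surely if each player tosses a fair coin each season to choose between $k$ and $k^2$. Players can therefore apply the fee as a private bookkeeping device, with no platform and no identities.

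The fees do not push players below the usual benchmark. Lemma A.1 shows that a player's pessimal arm $a$ has score $\mu_i^at-o(t)$. So a player whose payoff is within $o(t)$ of its best score has sublinear pessimal regret *net of fees*. If the stable matching is unique and play converges, that player pays only $o(t)$ in total.

The hypothesis of mean-based play cannot be replaced by low regret. Appendix B gives a play that has zero swap regret under every fee schedule and is unstable half the time.

## 4 APU Model and Optimism Functions

Now set all fees to zero. A *weighting* is a continuous nondecreasing $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$ that is strictly increasing on some interval $[0,q_0]$. Examples are the identity and every optimism function of [17].

Let $\pi_i^a(t)$ be the probability that $a$ would accept $i$ in round $t$, given the past and the other proposals. Put $A_i^a(t)=\sum_{s<t}\pi_i^a(s)$. The *index* of $a$ is $\mu_i^af(A_i^a(t)/t)$.

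**Definition 3 ($f$-Learner).** A player's algorithm is an *$f$-learner* if:

1. In each round it proposes to each arm with at least some predetermined probability, and these probabilities have infinite sum.
2. For each $\varepsilon>0$ there is $t_0$ such that, however the other agents behave, the following holds with probability at least $1-\varepsilon$. For all $t\ge t_0$, at most $\varepsilon t$ of its first $t$ proposals go to an arm whose index is more than $\varepsilon$ below the best.

EXP is an $f$-learner for the identity, and $f$-learners exist for every weighting (Appendix C).

For the arms we use a variant of the rule of [17] in which settled comparisons are kept. After $\ell$ samples of a player, a *cautious* arm forms an interval around the sample mean with radius

$$w(\ell)=\sqrt{2\ln(4NK\ell^2/\alpha)/\ell},\qquad w(0)=\infty.$$

When one interval lies above another, the arm records permanently that the first player *beats* the second, and closes this relation transitively. It accepts a uniformly random proposer among those beaten by no other proposer, or an arbitrary one if there are none.

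**Theorem 3 (Collapse without Fees).** *Fix a weighting $f$ and $\eta\in(0,1)$, and let the arms be cautious with $\alpha=\eta/4$. There are players' means and arms' rankings, with a unique stable matching, that have the following property. For every assignment of $f$-learners to the players, there are arms' means inducing these rankings such that, with probability at least $1-\eta$, at most $\eta N$ players are matched in each round outside a set of density zero.*

In those rounds at least $(1-\eta)^2N^2$ pairs block. In the same market and with the same arms, EXP under the rotating discount converges to stability with probability at least $1-\alpha$.

The proof sends a vacancy around a ring of arms. Ring-shaped cycles of blocking pairs appear in [1], and geometrically slowing cycles of learning go back to Shapley [19]. Here the cycle is forced on every $f$-learner, and it is started by an arm learning its own preferences.

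## 5 Conclusion and Future Work

For players who judge arms by their whole record, no fixed weighting of acceptance frequencies guarantees stability. A growing cost of rejection, with occasional discounts, does.

Our guarantees are asymptotic and do not give the rates available for prescribed protocols. They do not cover UCB or Thompson sampling players, or the holder-specific beliefs of [17]. Theorem 3 uses very large markets with some very small means. Finally, the counterexamples for Theorem 2 follow mixed equilibria, from which a particular noisy algorithm might escape. Whether EXP itself converges almost surely under a flat growing fee remains open.

## References

1. H. Ackermann, P. Goldberg, V. Mirrokni, H. Röglin, B. Vöcking. Uncoordinated two-sided matching markets. *SIAM J. Comput.*, 2011.
2. N. Arnosti, R. Johari, Y. Kanoria. Managing congestion in matching markets. *M&SOM*, 2021.
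3. S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926.
4. M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.
5. S. Das, E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.
6. H. Ergin. Efficient resource allocation on the basis of priorities. *Econometrica*, 2002.
7. S. R. Etesami, R. Srikant. Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach. *AAAI*, 2025. arXiv:2407.21294.
8. P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. 1980.
9. D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
10. Y. He, T. Magnac. Application costs and congestion in matching markets. *Economic Journal*, 2022.
11. F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
12. L. Liu, F. Ruan, H. Mania, M. Jordan. Bandit learning in decentralized matching markets. *JMLR*, 2021.
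13. C. Maheshwari, S. Sastry, E. Mazumdar. Decentralized, communication- and coordination-free learning in structured matching markets. *NeurIPS*, 2022.
14. P. Milgrom, J. Roberts. Adaptive and sophisticated learning in normal form games. *Games Econ. Behav.*, 1991.
15. A. Mirfakhar, X. Wang, M. Xu, H. Beyhaghi, M. Hajiesmaili. Two-sided time-independent regret for matching markets with limited interviews. arXiv:2602.12224.
16. T. Pagare, A. Ghosh. Explore-then-commit algorithms for decentralized two-sided matching markets. *ISIT*, 2024.
17. G. Pokharel, S. Das. Converging to stability in two-sided bandits: The case of unknown preferences on both sides of a matching market. arXiv:2302.06176.
18. V. Shah, B. Ferguson, J. Marden. Learning optimal stable matches in decentralized markets with unknown preferences. arXiv:2409.04669.
19. L. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.
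20. B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. *EC*, 2024.
21. Y. Zhang, Z. Fang. Decentralized two-sided bandit learning in matching market. *UAI*, 2024.

## A Full Proof of Convergence under Fees

Fix a mean-based play. Player $i$ is *persistent* at $a$ if the rounds in which $i$ proposes to $a$ are not negligible. Arm $a$ is *safe* for $i$ if no player whom $a$ prefers to $i$ is persistent at $a$. Let $U$ be the set of arms at which someone is persistent.

Part (b) of the next lemma is an iterated dominance argument in the manner of [14]. Part (c) adapts an argument that [7, Theorem 2] uses for mixed equilibria.

**Lemma A.1 (Safe Arms).**

*(a) If $a$ is safe for $i$, then $S_i^a(t)=\mu_i^at-o(t)$, and $i$ is not persistent at any arm it likes less than $a$.*

*(b) Each player's pessimal arm is safe for it.*

*(c) $|U|\le N$.*

*Proof.* (a) The rounds with $z_i^a=1$ are negligible, which gives the formula. A worse arm has score at most $(\mu_i^a-\Delta)t$. Apply Definition 1 with $\varepsilon=\Delta/2$.

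(b) Run deferred acceptance on the true preferences, with the arms making offers. It ends with every player holding its pessimal arm. We show by induction that whenever $a$ makes an offer to $i$, it is safe for $i$. Every $j\succ_a i$ has already refused $a$, and so has received an offer from an arm it prefers. That arm is safe for $j$ by induction. By (a), $j$ is not persistent at $a$.

(c) Map each $a\in U$ to its favorite persistent player $i$. Then $a$ is safe for $i$, so $a$ is the worst arm at which $i$ is persistent. The map is therefore injective. ∎

Put $\varepsilon=\frac14\min\{\Delta,\min_{i,a}\mu_i^a\}$. Call round $t$ *regular* if no arm errs and every player proposes to an arm where it is persistent, with a score that is nonnegative and within $\varepsilon t$ of its best. By Definition 1 and Lemma A.1(a,b), the other rounds are negligible.

Write $Z_j^a(t)=\sum_{s<t}z_j^a(s)$. If $j$ proposes to $a$ in a regular round $t$, then $S_j^a(t)\ge0$ gives

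$$\sum_{s<t}c_j(s)z_j^a(s)\le t,\qquad\text{and hence}\qquad Z_j^a(t)\le t/c+O(1).\tag{1}$$

Call a regular round *good* if nobody is rejected. Put $\beta=2N^2/c\le1/10$.

**Lemma A.2 (Market Clearing).** *For large $t$, at most $\beta t$ of the first $t$ rounds are not good. In a good round every arm of $U$ has exactly one proposer.*

*Proof.* Consider the regular rounds before $t$ in which $j$ is rejected by $a$. Each has $z_j^a=1$. Applying (1) to the last one shows that there are at most $t/c+O(1)$ of them. Only the at most $N^2$ pairs with $a\in U$ occur, so at most $N^2t/c+o(t)$ rounds are not good. In a good round the $N$ players propose to distinct arms of $U$, and $|U|\le N$. ∎

For $a\in U$, let $m(a)$ be the player whom $a$ ranks lowest among those who propose to it in infinitely many good rounds.

**Lemma A.3 (Ratchet).** *If $j=m(a)$, then $Z_j^a(t)\le2\beta t$ for all large $t$.*

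*Proof.* Suppose $Z_j^a(t_1)>2\beta t_1$ for arbitrarily large $t_1$. Take $t_1$ after the last good round in which a player below $j$ proposes to $a$. Let $t\ge t_1$ be the first good round in which $j$ proposes to $a$.

In every good round of $[t_1,t)$, arm $a$ has a proposer, and that proposer ranks above $j$. By Lemma A.2,

$$Z_j^a(t)>2\beta t_1+(t-t_1)-\beta t\ge\beta t\ge2t/c.$$

For large $t_1$ this contradicts (1). ∎

### Putting it together

By Lemmas A.2 and A.3, for each $a\in U$ and all large $t$,

$$\text{all but }3\beta t\text{ of the first }t\text{ rounds are good rounds in which }m(a)\text{ proposes to }a.\tag{2}$$

Since $3\beta<1/2$, the map $m$ is injective. Good rounds exist, so $|U|=N$ and $m$ matches every player. The outcome is $m$ in all but $(1+2N)\beta t\le6N^3t/c$ of the first $t$ rounds. This proves part 1.

For part 2, suppose that $(i,a)$ blocks $m$. An arm outside $U$ is safe for $i$, and $i$ is persistent at its partner $m(i)$. So $a\in U$ by Lemma A.1(a). Let $j=m(a)$. Since $i\succ_a j$, we have $z_i^a\le z_j^a$.

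Take a large $T$ at which $i$ is favored over $j$. By (2), player $j$ proposes to $a$ in some good round of $[T/2,T)$. By (1), $\sum_{s<T/2}c_j(s)z_j^a(s)\le T$. Splitting the next sum at the time $T'$ of Definition 2 gives

$$\sum_{s<T/2}(1+c_i(s))z_i^a(s)\le\frac{\Delta T}{16}+\frac{\Delta T}{16}.$$

Hence for $T/4\le t\le T/2$,

$$S_i^a(t)\ge\mu_i^at-\Delta T/8\ge(\mu_i^a-\Delta/2)t\ge S_i^{m(i)}(t)+\Delta t/2.$$

So $i$ proposes to $m(i)$ in no regular round of $[T/4,T/2]$. This contradicts (2) at time $\lfloor T/2\rfloor$, and Theorem 1 follows. ∎

## B Full Proof of the Characterization

**Sufficiency.** By (i), (ii) and seasonality, $i$ is favored over $j$ at $T_{k+1}$ for infinitely many $k$, with $T'=T_k$. Theorem 1 applies for every large $c$. The resulting matchings coincide once $6N^3/c<1/2$, so one stable matching has density one.

**Necessity.** Take players $j,l,i$ and arms $a,b,d$, with

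$$\mu_j^a=\mu_l^b=1,\qquad\mu_j^b=\mu_l^a=\tfrac12.$$

Arm $a$ ranks $l\succ i\succ j$ at the top, and $b$ ranks $j\succ l$ at the top. This is a priority cycle in the sense of Ergin [6]. Every further player has a separate arm of mean $1$ and always proposes there. Unspecified means are below $1/4$, and arms never err.

Player $i$ always proposes to $d$. Independently in each round:

- $l$ proposes to $a$ with probability $1/(2+2c_j(t))$, and otherwise to $b$;
- $j$ proposes to $b$ with probability $1/(2+2c_l(t))$, and otherwise to $a$.

The variables $(1+c_j(t))z_j^a(t)$ are independent, with mean $1/2$ and variance $O(\sqrt t)$. By Kolmogorov's strong law, $S_j^a(t)=t/2+o(t)$ almost surely, while $S_j^b(t)=t/2$. The same holds for $l$ with the arms exchanged. Thus $j$ and $l$ satisfy Definition 1.

Suppose (i) fails for $j$. Set $\mu_i^d=1$, so that the play is mean-based. In infinitely many seasons $c_j^k$ is at most some constant $C$. In each round of those seasons, $j$ is rejected with probability at least $1/(4+4C)$. Since $T_k=o(T_{k+1})$, the unstable rounds almost surely have positive upper density.

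Suppose (i) holds and (ii) fails for $(i,j)$. Then eventually $1+c_i(t)\ge\rho(1+c_j(t))$ for some $\rho\in(0,1]$. Set $\mu_i^a=1$ and $\mu_i^d=1-\rho/4$. Since $z_i^a=z_j^a$, we get $S_i^a(t)\le(1-\rho/2)t+o(t)$, so the play is mean-based. The matching $\{ja,lb,id\}$ has density one, and $(i,a)$ blocks it. ∎

**Low regret is not enough.** In the same market take $\mu_i^a=1$ and $\mu_i^d=3/4$. Alternate between $\{ja,lb,id\}$ and $\{jb,la,id\}$. No fee is ever paid. Players $j$ and $l$ best-respond in every round, and switching from $d$ to $a$ would give $i$ an average of at most $1/2$. Swap regret is zero after each pair of rounds, yet every other round is unstable.

## C Standard Algorithms Meet the Hypotheses

We use two martingale facts [8]. First, the number of adapted events that occur and the sum of their conditional probabilities are almost surely either both finite or asymptotically equal (Lévy). Second, a martingale whose increments have variances $v_t$ with $\sum v_t/t^2<\infty$ is almost surely $o(t)$. By Doob's inequality on dyadic blocks, the latter convergence is uniform in probability over martingales that share such variance bounds.

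**Proof of Proposition 1.** Regard an arm's rule in each round as a random function from proposer sets to choices, drawn before the proposals. Let $e(t)=1$ if arm $a$ would err were $i$ to propose to it. Condition on the past, these functions and the other proposals. Player $i$ proposes to $a$ with probability at least $\gamma_t/K$. On the stated event, Lévy's result gives $\sum_{s<t}\gamma_se(s)=O(t^{3/5})$. So $\sum_{s<t}e(s)=O(t^{14/15})$.

It follows that the conditional means of the increments of $\hat S_i^a$ sum to $S_i^a(t)+o(t)$. The increments have variance $O(t^{1/3}\log^2t)$, so $\hat S_i^a(t)=S_i^a(t)+o(t)$. For large $t$, an arm that is $\varepsilon t$ behind is chosen with probability at most $\gamma_t+Ke^{-\varepsilon\sqrt t/4}$. There are $O(t^{2/3})$ such rounds, which is negligible.

The rule of [17] takes unsampled proposers first. Otherwise it draws uniformly among the proposers whose intervals meet the interval with the highest upper end. The radius after $\ell$ samples is $\sqrt{3\ln t/(2\ell)}$. By the law of the iterated logarithm, all intervals eventually contain their means.

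Let $\Delta'$ be the arm's least gap. If all members of the draw have radius below $\Delta'/4$, the draw consists of the favorite proposer alone. Otherwise some member has $O(\log t)$ samples, and it is drawn with probability at least $1/N$. By Lévy's result there are $O(\log t)$ such rounds. ∎

**Cautious arms.** By Gaussian tails and a union bound, all their intervals contain the true means with probability at least $1-\alpha$. On that event an error needs two unbeaten proposers, each of whom is accepted with probability at least $1/N$. If this happened infinitely often for one pair, their intervals would separate. So the number of errors is almost surely finite on that event.

**$f$-learners.** Without fees, $\hat S_i^a-\mu_i^aA_i^a$ is a martingale with increment variances at most $2K/\gamma_t$. So is $\hat A_i^a-A_i^a$, where $\hat A_i^a$ is the importance-weighted count of acceptances. Both are $o(t)$ uniformly in the behavior of the other agents. With Azuma's inequality for the number of suboptimal draws, this shows that EXP is an $f$-learner for the identity.

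For general $f$, explore at rate $\gamma_t$ and otherwise maximize $(\hat S/\hat A)f(\hat A/t)$. Clip both ratios to $[0,1]$, and use the value $0$ when $\hat A=0$. This expression is continuous in $(\hat S/t,\hat A/t)$, so the same argument applies.

## D Full Proof of Collapse without Fees

### D.1 The market

Put $\delta=\eta/100$ and $d=\lceil10/\eta\rceil$. Choose $0<\phi\le\min\{\delta,q_0/2\}$ with $1/\phi$ not an integer, and an integer $h>1/\phi$. Put $\theta=\phi/10$. For a ring length $n$, let

$$L=e^{(1-7\delta)\theta n},\qquad M=L/10.$$

Take $n$ so large that $n>h$, $\ \delta n\ge1+(\ln60)/\theta$, $\ L\ge160/(\delta\theta)$, and

$$f(\theta)f(1-3/L)>\max\{f((1-\delta)\theta),\ f(\theta)f(\phi)\}.\tag{3}$$

A *private* arm is one that ranks its owner first. The market has three parts.

- **The ring.** There are arms $a_k$, with $k$ taken modulo $n$. Each is the *target* of challengers numbered $0,\dots,d+1$. Their thresholds are $\psi_0=\phi$ and $\psi_j=\theta/M^{j-1}$ for $j\ge1$. Challenger $j$ values its target at $1$ and its *home* arm at $f(\psi_j)$. Challenger $0$ is the *guard*. Challenger $1$ is the *runner* $r_{k+1}$, whose home is $a_{k+1}$. All other homes are private. Arm $a_k$ ranks $r_k$ first and then its challengers in order.
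- **The starter.** Player $p^*$ values an arm $x$ at $1$ and $a_0$ at $f(\phi)$. As an exception, $a_0$ ranks $p^*$ above everyone. Runner $r_0$ also has a private *reserve* arm of value $f(\theta)f(\phi)$.
- **The crowd.** There are $h$ players who value $x$ at $1$ and a private arm at $f(1/N)/2$. Arm $x$ ranks $p^*$ first and the crowd next.

Unlisted players are ranked last. Unlisted arms have distinct values below half of the player's least listed value. We have $N=n(d+2)+h+1\le n(d+3)$ and $K=N+1$.

In a stable matching, $p^*$ has $x$ and each $r_k$ has $a_{k-1}$ or $a_k$. The runners thus fill the ring, and everyone else has their private arm. If $r_{k+1}$ held $a_k$, the guard would block. So the stable matching is unique.

Let $Q$ consist of $p^*$ and the crowd. The means of $x$ for $Q$ lie within $\xi$ of one another, where $\xi>0$ will be small. All other gaps between an arm's means exceed $4\sup_{\ell\ge1}w(\ell)$.

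### D.2 Preliminaries for the players

Let round $t$ occupy the interval $[t,t+1)$, and interpolate $A_i^a$ linearly. This changes $A_i^a(t)/t$ by $O(1/t)$. Fix $\varepsilon>0$ small enough in terms of $f$ and the constants above. It does not depend on the learners or on $\xi$.

Each of the following four events fails with probability at most $\eta/4$. We work on their intersection.

1. All the arms' intervals contain their means in their interiors.
2. Every arm has sampled every player by time $t_1$. An unsampled proposer is accepted with probability at least $1/N$, so Definition 3 gives such a $t_1$ independent of $\xi$.
3. Call a time $t\ge t_1$ *regular* if every player is at an arm whose index is within $\varepsilon$ of its best. For all $t\ge t_0$, the irregular times in $[0,t]$ have measure at most $\varepsilon t$. Definition 3 gives such a $t_0$ independent of $\xi$.
4. If event 1 holds, then $x$ separates no two members of $Q$ before $T^*=2(2/\theta)^nt_0/\varepsilon$.

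For event 4, fix the noise in all samples. On event 1, the finitely many intervals for $Q$ with $\ell\le T^*$ all overlap once $\xi$ is small. So the failure probability tends to zero with $\xi$, and we fix $\xi$ accordingly.

Definition 3, applied with smaller tolerances, also shows that irregular times almost surely have density zero. From now on, statements about where a player is refer to regular times $t\ge t_0$.

After $t_1$, all comparisons are settled correctly except those within $Q$ at $x$. So any other arm is either *open* to a player ($\pi=1$) or *closed* to it ($\pi=0$), according to whether a higher ranked player is there. An arm that ranks a player first has $A(t)\ge(1-\varepsilon)t$ for that player. Consider a challenger with threshold $\psi$ and count $A$ at its target. For small $\varepsilon$,

$$A(t)\ge(1+\delta)\psi t\ \Rightarrow\ \text{it is at its target},\qquad A(t)\le(1-\delta)\psi t\ \Rightarrow\ \text{it is at home}.\tag{4}$$

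The one exception is the second implication for $r_0$, which is treated in (R3) below.

### D.3 The starter leaves late and abruptly

**Lemma D.1.** *There is $\sigma_0\ge T^*/2$ such that $p^*$ is at $a_0$ until $\sigma_0$, and at $x$ from $\tau_0=(1+4\delta\theta)\sigma_0$ on.*

*Proof.* Let $V(t)$ be the set of members of $Q$ that are unbeaten at $x$. It decreases, contains $p^*$, and equals $Q$ until $T^*$. Members who stay in it forever are sampled infinitely often, so almost surely it ends as $\{p^*\}$.

A crowd member in $V(t)$ has always had $\pi\ge1/N$ at $x$, so it is at $x$ at every regular time so far. Every player outside $V(t)$ is beaten by a member of $V(t)$. Hence $\pi_{p^*}^x(t)=1/|V(t)|$ at all regular times. Thus $A_{p^*}^x(t)-\phi t$ is within $\varepsilon t$ of

$$g(t)=\int_0^t\big(1/|V(s)|-\phi\big)\,ds.$$

The function $g$ is convex. Its slope is negative until $T^*$ and eventually positive. The slope always has absolute value at least $\zeta=\min_{r\in\mathbb N}|1/r-\phi|>0$. So $g$ has a unique positive zero $T\ge T^*$. Before that zero $g(t)\le-\zeta\min\{t,T-t\}$, and after it $g(t)\ge\zeta(t-T)$.

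Put $\sigma_0=T/(1+2\delta\theta)$. Then $g(t)\le-\zeta\delta\theta t$ for $t\le\sigma_0$, and $g(t)\ge\zeta\delta\theta t$ for $t\ge\tau_0$. For small $\varepsilon$, comparing the indices of $x$ and $a_0$ gives the claim. ∎

The count $H$ of $r_0$ at its home $a_0$ therefore satisfies $H(\tau_0)\le5\delta\theta\tau_0$ and $H(t)\ge t-\tau_0-\varepsilon t$. Comparing the home index $f(\theta)f(H/t)$ with the reserve and the target gives three facts.

- **(R1)** During $[\tau_0,(1+\phi/2)\tau_0]$ we have $H\le(1-\delta)\phi t$, so $r_0$ is not at $a_0$.
- **(R2)** For $t\ge(1+2\phi)\tau_0$ we have $H\ge(1+\delta)\phi t$. So $r_0$ is at $a_0$ whenever its target count is at most $2\varepsilon t$.
- **(R3)** For $t\ge L\tau_0/2$ we have $H\ge(1-3/L)t$. By (3), all of (4) then holds for $r_0$.

### D.4 The vacancy circles forever

Let $k$ now run over all nonnegative integers. The *owner* at stage $k$ is $p^*$ if $k=0$, and $r_k$ otherwise.

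**Lemma D.2.** *There are times $\sigma_k$ and $\tau_k=(1+4\delta\theta)\sigma_k$ with the following properties. Put $u_k=(2/\theta)^kt_0$ for $k<n$, $\ u_n=(1+2\phi)\tau_0$, and $u_k=40\tau_{k-n}$ for $k>n$.*

*(a) The owner is at $a_k$ during $[u_k,\sigma_k]$.*

*(b) For $k\ge1$, runner $r_k$ is at $a_{k-1}$ during $[\tau_k,4\tau_k]$.*

*(c) For $k\ge1$, $\ (1-7\delta)\theta\le\ln(\tau_k/\tau_{k-1})\le(1+4\delta)\theta$.*

*Proof.* Stage $0$ is Lemma D.1. Assume the claims up to stage $k$. Let $G$ and $R$ be the counts at $a_k$ of its guard and of $r_{k+1}$.

*The arm opens.* If $k<n$ then $u_k\le\varepsilon\sigma_0$. If $k\ge n$ then $u_k\le40\tau_k/L$ by (c). In both cases $u_k\le\delta\theta\sigma_k/2$. So (a) gives

$$G(\sigma_k),R(\sigma_k)\le\delta\theta\sigma_k,\qquad G(\tau_k),R(\tau_k)\le5\delta\theta\sigma_k.\tag{5}$$

Consider the window $W=[\tau_k,(1+5\theta)\tau_k]$, and recall that $5\theta=\phi/2$. During $W$ neither $p^*$ nor $r_k$ is at $a_k$, by Lemma D.1 together with (b) or (R1). Also $G\le(5\delta\theta+\phi/2)\tau_k\le(1-\delta)\phi t$, so the guard is at home. Thus $a_k$ is open to $r_{k+1}$ during $W$.

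*The next runner moves.* Let $\sigma_{k+1}$ be the first $t\ge\tau_k$ with $R(t)=(1-\delta)\theta t$. On $W$,

$$t-\tau_k-\varepsilon t\le R(t)\le t-\tau_k+5\delta\theta\tau_k.$$

Since $\theta\le\delta/10$, this gives $1+(1-6\delta)\theta\le\sigma_{k+1}/\tau_k\le1+\theta$. Claim (c) follows for stage $k+1$.

From $\tau_{k+1}$ to the end of $W$,

$$R(t)\ge(1-\delta)\theta\sigma_{k+1}+(t-\sigma_{k+1})-\varepsilon t\ge(1+\delta)\theta t.$$

At the end of $W$,

$$R\ge4.9\,\theta\tau_k\ge(1+\delta)\theta\cdot4\tau_{k+1}.\tag{6}$$

By (4), claim (b) holds for stage $k+1$.

*The guard closes the arm.* Let $k\ge1$. By (b), $G(t)\ge t-\tau_k-\varepsilon t$ on $[\tau_k,4\tau_k]$, and $G\ge2.9\tau_k$ afterwards. So $G(t)\ge(1+\delta)\phi t$ on $[(1+2\phi)\tau_k,40\tau_k]$, and

$$\text{the guard is at }a_k\text{ during }[(1+2\phi)\tau_k,\ 40\tau_k].\tag{7}$$

With (5), this gives

$$R(u_{k+n})\le21\theta\tau_k.\tag{8}$$

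For $k=0$, inequality (8) follows from (5) alone.

*The next runner was waiting at home.* We have $R(u_k)\le0.6\,\theta u_{k+1}$. For $k<n$ this follows from $R(u_k)\le u_k$. For $k\ge n$ it follows from (8) at stage $k-n$.

By (a), $R(t)\le(0.6\theta+\varepsilon)t$ on $[u_{k+1},\sigma_k]$. By (5) and the definition of $\sigma_{k+1}$, $R(t)\le(1-\delta)\theta t$ on $[\sigma_k,\sigma_{k+1}]$. Now (4) proves (a) for stage $k+1$, using (R3) if the runner is $r_0$.

One interval is not covered by (R3). When $k+1=n$, that fact applies from $\sigma_{n-1}\ge L\tau_0/2$ on. On $[u_n,\sigma_{n-1}]$ we have $R(t)\le u_{n-1}+\varepsilon t\le2\varepsilon t$, so (R2) applies instead. ∎

### D.5 Putting it together

Fix $k>n$, and let $A_j$ be the count of challenger $j$ at $a_k$. The arm is open to challenger $j$ exactly when it is open to challenger $j-1$ and that challenger is absent.

First, $A_j(\sigma_k)\le\psi_j\sigma_k/4$ for all $j\ge1$. For $j=1$ this is (5). Let $j\ge2$. By (7) and Lemma D.2(a), the arm is closed to $j$ during $[(1+2\phi)\tau_{k-n},\sigma_k]$. At any earlier regular time $t\ge t_0$ when it is open to $j$, challenger $j-1$ is absent. Then $A_{j-1}(t)\le(1+\delta)\psi_{j-1}t$ by (4). All such times count toward $A_{j-1}$, so

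$$A_j(\sigma_k)\le2\psi_{j-1}\tau_{k-n}+2\varepsilon\sigma_k\le\psi_j\tau_k/5+2\varepsilon\sigma_k\le\psi_j\sigma_k/4.$$

Next, $A_1(2\sigma_k)\ge\psi_1\sigma_k$ by (6). Suppose that $A_{j-1}(2\sigma_k)\ge\psi_{j-1}\sigma_k$. While $A_{j-1}$ climbs from $\psi_{j-1}\sigma_k/4$ to $0.9\,\psi_{j-1}\sigma_k$, challenger $j-1$ is at home. So $A_j$ climbs with it, apart from irregular times, and

$$A_j(2\sigma_k)\ge\psi_{j-1}\sigma_k/2=M\psi_j\sigma_k/2\ge\psi_j\sigma_k.$$

By induction and (4), all $d$ challengers $2,\dots,d+1$ are at $a_k$ during $[2\sigma_k,M\sigma_k/3]$.

Now fix a large regular time $t$. By Lemma D.2(c), the number of stages with $3t/M\le\sigma_k\le t/2$ is at least

$$\frac{\ln(L/60)}{(1+4\delta)\theta}-1\ge(1-12\delta)n.$$

These stages belong to distinct arms, because $M/6<L$. Each of those arms rejects at least $d-1$ players. The number of unmatched players is therefore at least

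$$(1-12\delta)\,n(d-1)\ge(1-\eta)\,n(d+3)\ge(1-\eta)N.$$

Irregular times have density zero, which proves Theorem 3. ∎
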